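\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1.0in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ep}{\epsilon}
\newcommand{\Jopt}{J^{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\LARGE\bf LQR with Moving Targets:\\ An Internal Model Principle for Policy Gradient}
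\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient finds the optimal feedback and feedforward gains of an LQR tracking problem when the target is constant. We determine what happens for an arbitrary time-varying reference. The cost is gradient dominated for every plant if and only if the signal fed forward is Markov in a second-order sense. For every other signal, some single-input plant has a local minimum that obtains an arbitrarily small fraction of the benefit of feedforward. With unrestricted references, the landscape can approximate any continuous function, and finding the best gains is NP-hard. We then show that memory repairs the landscape for every reference. If the policy also sees $h$ past values of the signal, gradient dominance holds on a given sublevel set for all but polynomially many $h$. With enough preview, it holds for all $h$ above a polynomial threshold. No fixed amount of preview or of memory suffices alone. Consequently, a zeroth-order method comes within $\ep$ of the clairvoyant cost of any deterministic reference in $\tilde O(1/\ep)$ rollouts.
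\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) is the basic example of a nonconvex control problem that policy gradient solves globally \cite{fazel,malik}. Many controllers, however, have to follow a moving target. Let $x_t\in\R^n$ be the state, $u_t\in\R^k$ the input and $r_t\in\R^m$ a reference, which announces at time $t$ that the next state should be $Cr_t$. For a discount factor $\gamma\in(0,1]$, the cost is
\begin{equation}\label{eq:cost}
J=\E\sum_{t=0}^\infty\gamma^t\Big(\gamma\,|x_{t+1}-Cr_t|_Q^2+|u_t|_R^2\Big),\qquad x_{t+1}=Ax_t+Bu_t .
\end{equation}

Ren, Zhong and Li \cite{ren} studied a constant target $r_t\equiv x^*$. They proved that the cost of the policy $u_t=Kx_t+\tilde Kx^*$ is gradient dominated in $(K,\tilde K)$, and deduced that a zeroth-order method converges globally. For a setpoint, then, tracking is as easy to learn as regulation.

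The same architecture is used when the target moves, often with some future or past values of the reference as extra inputs. The known proofs of gradient dominance rely on the policy class being closed under policy improvement \cite{bhandari}. This already fails when a ramp or a sinusoid is fed forward. Since closure is only a sufficient condition, two questions remain. For which references is the tracking landscape benign? What must the policy observe for it to be benign for all references?

\subsection{Our contributions}

First, we characterize the references whose landscape is benign for every plant (Theorem~\ref{thm:imp}). The signal fed forward must be the state of a linear model of itself, as far as second moments can tell. Sufficiency follows from state augmentation and includes the setting of \cite{ren}. The new part is necessity: any violation, however small, produces a nearly useless local minimum on some single-input plant.

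Second, we show that the difficulty is not specific to gradient methods. Even when the plant is a chain of delays, the reference can give the landscape any shape, and minimizing the cost is NP-hard (Theorem~\ref{thm:hard}).

Third, we prove gradient dominance with no model of the reference (Theorem~\ref{thm:memory}). Among all memory lengths, at most polynomially many fail on a given sublevel set. The bound depends on the reference only through its energy, and needs no stationarity or mixing. With enough preview, only short memories can fail. Two examples show that neither preview nor memory can be dropped from this last statement (Proposition~\ref{prop:examples}).

Finally, we deduce global convergence of the two-point zeroth-order method for time-varying references (Theorem~\ref{thm:conv} and Corollary~\ref{cor:complexity}).

\subsection{Related work}

The closest work is \cite{ren}, which builds on \cite{fazel,malik}. We reuse the cost-difference argument of \cite{fazel} and the stopping argument of \cite{malik,ren}. Kang and You \cite{kang} handle time-varying references by optimizing a reformulation that is decoupled from the reference trajectory, whereas we study the tracking cost itself. Non-global local minima are known for static output feedback \cite{fatkhullin} and gain scheduling \cite{shakeri}, and were recently ruled out for full-order LQG \cite{zheng}. Feedback design with constrained gains is NP-hard \cite{blondel}. Here the full state is measured and the gains are unconstrained.

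That the spectrum of a signal can create local minima is familiar from output-error identification, recursive filter design and iterative controller tuning \cite{soderstrom,fan,bazanella}. Those works give examples and sufficient conditions. Overparameterization helps gradient descent to identify linear systems \cite{hardt}, and the counting step in Theorem~\ref{thm:memory} resembles the pigeonhole argument for short-memory prediction in \cite{sharan}. Optimal tracking with preview is classical \cite{anderson,tomizuka}. Theorem~\ref{thm:imp} is named by analogy with \cite{francis}, where an internal model is necessary for robust regulation.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $|x|_Q^2=x^\top Qx$. Matrices and operators carry the operator norm, except that policy parameters and gradients carry the Frobenius norm. Unit vectors and unit impulses are written $\be_i$. We abbreviate $A_K=A+BK$.

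\section{Problem Setup}

\begin{assumption}
A \emph{plant} is a tuple $(A,B,C,Q,R,\Sigma)$ with $(A,B)$ controllable and $Q,R,\Sigma\succ0$. The initial state has mean zero and covariance $\Sigma$.
\end{assumption}

\begin{assumption}
The \emph{reference} is any sequence, deterministic or random, that is independent of $x_0$ and satisfies $\|r\|^2:=\E\sum_t\gamma^t|r_t|^2<\infty$.
\end{assumption}

A policy with \emph{preview} $p\ge0$ and \emph{memory} $h\ge0$ has the form
\begin{equation}\label{eq:policy}
u_t=Kx_t+v_t,\qquad v_t=\sum_{j=0}^h\tilde K_j\phi_{t-j},\qquad \phi_t=(r_t,\dots,r_{t+p}),
\end{equation}
where $\phi_t=0$ for $t<0$. Taking $r_t\equiv x^*$, $C=I$ and $p=h=0$ gives the problem of \cite{ren}, up to the constant cost of $x_0$. We write $\Jopt$ for the minimum of $J$ over \eqref{eq:policy}, and $J_0$ for the minimum with $v=0$. We write $J_\infty$ for the clairvoyant cost, that is, the minimum over all inputs that may depend on $x_0$ and the entire reference. Thus $J_\infty\le\Jopt\le J_0$. Sublevel sets are denoted $\cG_c=\{J\le c\}$.

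Multiplying all signals by $\gamma^{t/2}$, and $A,B,C$ by $\sqrt\gamma$, is a bijection on plants that preserves the cost and the policy class. \emph{We therefore take $\gamma=1$ in all lemmas and proofs.}

Let $\cH$ be the Hilbert space of scalar signals that are functions of $r$, with $\ip ab=\E\sum_{t\ge0}a_tb_t$. The delay $(Da)_t=a_{t-1}$, with $(Da)_0=0$, is an isometry. Its adjoint is the advance $(Za)_t=a_{t+1}$. Operators on $\cH$ act on vector signals componentwise. Let $S_h\subset\cH$ be the span of the components of $\phi,D\phi,\dots,D^h\phi$, and let $\Pi_h$ be the orthogonal projection onto it. We drop the index when $h$ is fixed.

A policy is then a pair $(K,v)$ with $v\in S_h^k$. Gradients in $v$ are taken in an orthonormal basis of $S_h$, which amounts to whitening the features. The map $\tilde K\mapsto v$ is linear and onto. Using the raw gains instead would therefore change the constant of gradient dominance, but neither that property nor the local minima.

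Let $P$ be the stabilizing solution of the Riccati equation, $K_*$ the optimal LQR gain, $H=R+B^\top PB$ and $\Delta=K-K_*$. The next two lemmas are standard, and are proved in Appendix~\ref{app:basic}.

\begin{lemma}[Normal form]\label{lem:normal}
If $K$ is not stabilizing then $J=\infty$. Otherwise
\begin{equation}\label{eq:normal}
J(K,v)=J_\infty+f(K)+\|T_Kv-g\|_H^2,
\end{equation}
where
\[
f(K)=\E\sum_{t\ge0}|\Delta A_K^tx_0|_H^2,\qquad
T_K=I+\sum_{j\ge1}\Delta A_K^{j-1}BD^j,\qquad
g=H^{-1}\sum_{j\ge0}B^\top(A_{K_*}^\top)^jQCZ^jr .
\]
Moreover $T_K^{-1}=I-\Delta\Psi$, where $\Psi=\sum_{j\ge1}A_{K_*}^{j-1}BD^j$.
\end{lemma}

We say that a problem has \emph{size} $\Lambda\ge2$ if $\Lambda$ bounds $n$, $k$, $J_0$, $\|r\|$ and the norms of $A$, $B$, $C$, $Q^{\pm1}$, $R^{\pm1}$, $\Sigma^{\pm1}$. The letter $L$ stands for $\Lambda^c$, with an absolute constant $c$ that may change between occurrences. In particular $L$ does not depend on $m$, $p$ or $h$. Let $T_{K,j}$ be the coefficient of $D^j$ in $T_K$.

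\begin{lemma}[Uniform bounds]\label{lem:bounds}
For a problem of size $\Lambda$, the set $\cG_\Lambda$ is compact and $\|v\|\le L$ on it. There are $\rho=1-1/L$ and an open set $\cK$ that contains the balls of radius $1/L$ around $K_*$ and around every gain occurring in $\cG_\Lambda$, such that on $\cK$:
\begin{enumerate}[(i),nosep]
\item $A_K^j$, $T_{K,j}$ and their first three derivatives in $K$ have norm at most $L\rho^j$;
\item $K$, $H^{\pm1}$, $g$, $\Psi$, $T_K^{-1}$, $f$ and the first three derivatives of $f$ have norm at most $L$.
\end{enumerate}
\end{lemma}

\section{Optimization landscape of LQR with moving targets}

\subsection{An internal model principle}

\begin{definition}
Let $\Gamma_j=\E\sum_t\gamma^t\phi_{t+j}\phi_t^\top$. The signal $\phi$ is \emph{Markov} if there is a matrix $F$ with $\Gamma_j=F^j\Gamma_0$ for all $j\ge0$.
\end{definition}

The condition holds whenever $\E[\phi_{t+1}\mid\phi_0,\dots,\phi_t]=F\phi_t$. This covers constants, a ramp or a sinusoid when $p\ge1$, and autoregressions of order at most $p+1$. When $p=0$, it fails for the ramp $r_t=t$, whose $\Gamma_j$ grows linearly. It also fails for a scalar sinusoid with uniform phase and frequency in $(0,\pi)$. For a scalar stationary first-order moving average that is not white, it fails for every $p$: the matrix $F$ would be nilpotent, yet $\Gamma_{p+1}\ne0$.

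\begin{theorem}[Internal model principle]\label{thm:imp}
Fix a reference and a preview $p$, and let $h=0$. The following are equivalent.
\begin{enumerate}[(a),nosep]
\item The signal $\phi$ is Markov.
\item For every plant and every $c$, there is $\mu>0$ such that $J-\Jopt\le\|\nabla J\|^2/\mu$ on $\cG_c$.
\item For every single-input plant, every local minimum of $J$ is global.
\end{enumerate}
If $\phi$ is not Markov, then for every $\ep>0$ there is a single-input plant with $\Jopt<J_0$ and a local minimum $(K,v)$ such that
\[
J_0-J(K,v)\le\ep\,(J_0-\Jopt).
\]
The same bound holds along the whole gradient flow from some stabilizing gain with zero feedforward.
\end{theorem}

All our counterexamples use the \emph{delay line} of order $n$. It has one input, and
\[
x_{t+1}=(u_t,x_t^{(1)},\dots,x_t^{(n-1)}),\qquad Q=\tfrac1{n+1}I,\qquad R=\tfrac1{n+1}.
\]
Here $P=\diag(n,\dots,1)/(n+1)$, $K_*=0$ and $H=1$. With $C_j$ the $j$th row of $C$, Lemma~\ref{lem:normal} gives
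\begin{equation}\label{eq:delay}
T_K^{-1}=\chi(D),\qquad \chi(z)=1-\sum_{i=1}^nK_iz^i,\qquad f(K)\ge K\Sigma K^\top,\qquad g=\frac1{n+1}\sum_{j=0}^{n-1}C_{j+1}Z^jr .
\end{equation}
The gain $K$ is stabilizing exactly when $\chi$ has no zero in the closed unit disc. By choosing $C$, we can make $g$ any linear combination of the components of $r,Zr,\dots,Z^{n-1}r$.

The idea of the converse is to find a target that is orthogonal to the feedforward space while its advance is not. Feedback then affects how well the target can be matched. One value of the gain cancels the match entirely, and this value separates the parameter space.

\begin{lemma}[A trap]\label{lem:trap}
Let $S\subset\cH$ be a finite-dimensional feedforward space. Let $\xi\perp S$ be a unit vector with $\zeta:=\Pi Z\xi\ne0$, and let $\eta\in(0,1)$. Consider a delay line with $g=\xi+\eta Z\xi$ and $\Sigma=\diag(s^2,8n,\dots,8n)$. Then $\Jopt\le J_0-\eta^2\|\zeta\|^2$. For all small $s>0$, there is a local minimum with $J\ge J_0-2(1-\eta)^2$. There is also a gradient flow trajectory, starting at $v=0$, along which this lower bound holds.
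\end{lemma}

\begin{proof}
Put $y=T_Kv$. By \eqref{eq:normal},
\[
J-J_0=f(K)+\|y\|^2-2\ip yg .
\]
The policy $K=0$, $v=\eta\zeta$ gives the bound on $\Jopt$. Since $y=v+\sum_iK_iD^iy$ and $v\perp\xi$,
\begin{equation}\label{eq:key}
\ip yg=(K_1+\eta)\ip{Dy}\xi+\sum_{i\ge2}K_i\ip{D^iy}\xi .
\end{equation}
Let $\kappa=\sum_{i\ge2}|K_i|$. Then $f(K)\ge8\kappa^2$ by \eqref{eq:delay}, and $|\ip yg|\le(|K_1+\eta|+\kappa)\|y\|$ by \eqref{eq:key}. Hence
\begin{equation}\label{eq:barrier}
J-J_0\ge8\kappa^2-(|K_1+\eta|+\kappa)^2 .
\end{equation}
In particular, $J\ge J_0$ on the hyperplane $K_1=-\eta$. Stability gives $0<\chi(-1)\le1+K_1+\kappa$. On the half-space $K_1\le-\eta$ we therefore have $|K_1+\eta|\le1-\eta+\kappa$, and \eqref{eq:barrier} yields $J\ge J_0-2(1-\eta)^2$.

We next show that $\Omega=\{K_1<-\eta,\ J<J_0\}$ is nonempty. The function $b(\alpha)=\sum_{j\ge0}\alpha^j\ip{D^j\zeta}{Z\xi}$ is analytic on $(-1,1)$, and $b(0)=\|\zeta\|^2\neq0$. So we can choose $\alpha\in(-1,-\eta)$ with $b(\alpha)\ne0$. Take $\bar K=(\alpha,0,\dots,0)$ and let $v$ be the best multiple of $\zeta$. By \eqref{eq:key},
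\begin{equation}\label{eq:witness}
J(\bar K,v)-J_0=\frac{s^2\alpha^2}{1-\alpha^2}-\frac{(\alpha+\eta)^2b(\alpha)^2}{\|(I-\alpha D)^{-1}\zeta\|^2},
\end{equation}
which is negative for small $s$. Sublevel sets are compact, so $J$ attains its minimum over $\{K_1\le-\eta\}$. The minimizer lies in the open set $\Omega$, and is thus a local minimum.

Finally, start the gradient flow at $(\bar K,0)$. For $s=0$, this point has cost $J_0$ and nonzero gradient, so the flow enters $\Omega$ without leaving $\{K_1<-\eta\}$. By continuous dependence on $s$, the same is true for small $s>0$. Since $J$ decreases along the flow, it never reaches the hyperplane afterwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Removing the discount multiplies $\Gamma_j$ by $\gamma^{j/2}$, which preserves (a). The identity $\Gamma_j=F^j\Gamma_0$ says that $\Pi Z^j\phi=F^j\phi$. Hence (a) is equivalent to
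\begin{equation}\label{eq:semi}
\Pi Z^j|_S=(\Pi Z|_S)^j\qquad\text{for all }j\ge0,
\end{equation}
which is semi-invariance in the sense of Sarason \cite{sarason}. Appendix~\ref{app:markov} shows that \eqref{eq:semi} implies (b), and (b) clearly implies (c).

Suppose that \eqref{eq:semi} fails. Then $\Pi Z^{j+1}a\ne\Pi Z\Pi Z^ja$ for some $a\in S$ and some $j$. Let $\xi$ be the normalization of $(I-\Pi)Z^ja$. Then $\xi\perp S$ and $\Pi Z\xi\ne0$. Also, $\xi$ is a finite combination of advances of components of $r$. So a delay line of sufficiently large order realizes $g=\xi+\eta Z\xi$. Apply Lemma~\ref{lem:trap} with $\eta$ so close to $1$ that $2(1-\eta)^2\le\ep\eta^2\|\zeta\|^2$. This proves the last claims. Taking $\ep<1$ shows that (c) fails.
\end{proof}

\subsection{Landscapes without an internal model}

When the reference is unrestricted, the landscape retains no structure.

\begin{theorem}[Universality and hardness]\label{thm:hard}
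Let $\gamma=1$ and $p=h=0$. Consider delay lines of order $n\ge2$ with $\Sigma=I$, and deterministic vector references of finite duration.
\begin{enumerate}[(i),nosep]
\item Let $\varphi$ be a continuous function on a compact set of stabilizing gains, and let $\ep>0$. There are a reference, a matrix $C$ and a constant $c$ such that $|\min_vJ(K,v)-\varphi(K)-c|\le\ep$ on that set.
\item Given a rational $C$ and an explicitly listed rational reference, it is NP-hard to approximate $\Jopt$ within $1/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It shows that each periodic stretch of the reference adds to the cost a ratio of two quadratic forms in the coefficients of $\chi$. Sums of these ratios are dense, and they can encode maximum cut.

\subsection{Memory restores gradient dominance}

A window of a general reference is not Markov, however long it is. Nevertheless, once the plant is fixed, almost every memory length works.

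\begin{theorem}[Gradient dominance for every reference]\label{thm:memory}
There is an absolute constant $c$ such that the following holds with $N=\lceil\Lambda^c\rceil$, for every problem of size $\Lambda$ and every preview $p$.
\begin{enumerate}[(i),nosep]
\item For all but at most $N$ values of $h\in\{0,1,2,\dots\}$,
\begin{equation}\label{eq:PL}
J-\Jopt\le N\,\|\nabla J\|^2\qquad\text{on }\cG_\Lambda .
\end{equation}
\item If $p\ge N$, then \eqref{eq:PL} holds for every $h\ge N$, and $\Jopt-J_\infty\le Ne^{-p/N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, inner products on $\cH^k$ carry the weight $H$. This changes norms and gradients by a factor of at most $L$, and the projections $\Pi_h$ remain orthogonal. Let $l\ge1$ be an integer to be chosen, and let $h\ge l$. No constant $L$ below depends on $l$. Split the target as
\[
g=g_1+g_2+g_3,\qquad g_1=\Pi_{h-l}\,g,\qquad g_2=(\Pi_{h+l}-\Pi_{h-l})\,g .
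\]

\emph{Step 1: a change of variables.} Let $\Psi_l$ be the sum of the first $l$ terms of $\Psi$. Since $DS_j\subset S_{j+1}$, the signal $v_K=g_1-\Delta\Psi_lg_1$ belongs to $S_h^k$. Put $w=v-v_K$ and $\theta=(\Delta,w)$. The map $(K,v)\mapsto\theta$ is affine, and it and its inverse are $L$-Lipschitz. It therefore suffices to prove \eqref{eq:PL} in the variable $\theta$. We work on a domain $\{K\in\cK,\ \|w\|<L\}$ that contains $\cG_\Lambda$.

By the formula for $T_K^{-1}$, we have $T_Kv_K=g_1+\varepsilon_K$ with $\varepsilon_K=T_K\Delta(\Psi-\Psi_l)g_1$. Substituting in \eqref{eq:normal} gives
\[
J=J_\infty+\|g_2+g_3\|^2+\bar J+\cR,
\]
where
\[
\bar J=f(K)+\|T_Kw\|^2,\qquad
\cR=2\ip{T_Kw}{\varepsilon_K-g_2-g_3}+\|\varepsilon_K\|^2-2\ip{\varepsilon_K}{g_2+g_3}.
\]
By Lemma~\ref{lem:bounds}, $\varepsilon_K$ and its first two derivatives are bounded by $L\rho^l$. Also $g_3\perp S_{h+l}^k$, so only the coefficients $T_{K,j}$ with $j>l$ contribute to $\ip{T_Kw}{g_3}$. Hence, on the domain,
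\begin{equation}\label{eq:remainder}
|\cR|,\ \|\nabla\cR\|,\ \|\nabla^2\cR\|\ \le\ L\,(\rho^l+\|g_2\|).
\end{equation}

\emph{Step 2: the function $\bar J$.} We have $f(K)\ge\tr(H\Delta\Sigma\Delta^\top)$ and $\|w\|\le L\|T_Kw\|$, so $\bar J\ge\|\theta\|^2/L$. Since $\bar J(0)=0$, the Hessian at $0$ is at least $2I/L$. The third derivative is bounded by $L$, so the Hessian is at least $I/L$ on a ball of radius $1/L$.

Next, $2\|T_Kw\|^2=\ip{\nabla_w\bar J}{w}$ gives $\|w\|\le L\|\nabla\bar J\|$. It follows that
\[
\|\nabla f\|\le\|\nabla_K\bar J\|+L\|w\|^2\le L\|\nabla\bar J\| .
\]
Gradient dominance of LQR \cite{fazel}, which is \eqref{eq:augPL} with $r=0$, gives $f\le L\|\nabla f\|^2$. Altogether there is $\lambda=1/L$ such that the ball $\mathcal B=\{\|\theta\|\le\lambda\}$ lies in the domain and
\[
\bar J\ge\lambda\|\theta\|^2,\qquad \|\nabla\bar J\|^2\ge\lambda\bar J,\qquad \nabla^2\bar J\succeq\lambda I\ \text{ on }\mathcal B .
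\]

\emph{Step 3: small remainders are harmless.} Suppose that the right side of \eqref{eq:remainder} is at most $\delta=\lambda^3/4$. At points of the domain outside $\mathcal B$ we have $\bar J>4\delta$, so $J$ is larger there than at $\theta=0$. The global minimizer therefore lies in $\mathcal B$. On $\mathcal B$, the cost is $(\lambda/2)$-strongly convex, which gives $J-\Jopt\le\|\nabla J\|^2/\lambda$. Outside $\mathcal B$ we have $\|\nabla\bar J\|\ge\lambda^2\ge2\delta$, and so
\[
J-\Jopt\le\bar J+2\delta\le2\bar J\le\frac2\lambda\|\nabla\bar J\|^2\le\frac8\lambda\|\nabla J\|^2 .
\]

\emph{Step 4: counting.} Choose $l\le L$ so that the term $L\rho^l$ in \eqref{eq:remainder} is at most $\delta/2$. Then Step 3 applies to every $h\ge l$ with $\|g_2\|\le1/L$. The increments $(\Pi_j-\Pi_{j-1})g$ are orthogonal, and each occurs in $g_2$ for at most $2l$ values of $h$. Thus
\[
\sum_{h\ge l}\|(\Pi_{h+l}-\Pi_{h-l})g\|^2\le2l\|g\|^2\le L .
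\]
At most $L$ values of $h$ are excluded, which proves (i).

For (ii), the terms $j\le p$ of the series for $g$ lie in $S_0^k$. So $\|g_2\|\le\|(I-\Pi_0)g\|\le L\rho^p$ for all $h\ge l$, and none of these $h$ is excluded once $p\ge N$. The policy $(K_*,\Pi_0g)$ costs at most $J_\infty+L\rho^{2p}$.
\end{proof}

Theorems~\ref{thm:imp} and~\ref{thm:memory} differ in the order of their quantifiers. The first fixes the window and varies the plant, while the second fixes the plant and varies the window.

\section{Algorithm design}

We use the two-point method of \cite{malik,ren} and change only the inputs of the policy. Let $\psi_t$ be a fixed linear function of $(\phi_t,\dots,\phi_{t-h})$ whose components form an orthonormal basis of $S_h$. Computing it requires second moments of the reference, but nothing about the plant. The policy is $u_t=Kx_t+\tilde K\psi_t$, with parameter $\theta=(K,\tilde K)\in\R^d$, where $d\le k\,(n+m(p+1)(h+1))$. We write $\hat J(\theta)$ for the cost of one rollout with given $x_0$ and $r$.

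\begin{algorithm}
\caption{Zeroth-order tracking with preview and memory}\label{alg}
\DontPrintSemicolon
Input: stabilizing $K_0$, preview $p$, memory $h$, step size $\beta$, radius $\varrho$, iteration count $T$. Set $\theta_0=(K_0,0)$.\;
\For{$i=0,\dots,T-1$}{
Draw $(x_0,r)$, and draw $\omega$ uniformly from the unit sphere of $\R^d$.\;
Using the same $(x_0,r)$ in both rollouts, set $z_i=\frac d{2\varrho}\big(\hat J(\theta_i+\varrho\omega)-\hat J(\theta_i-\varrho\omega)\big)\omega$.\;
Set $\theta_{i+1}=\theta_i-\beta z_i$.\;
}
\Return{$\theta_T$}
\end{algorithm}

\section{Convergence results}

\subsection{Convergence of Algorithm~\ref{alg}}

We assume bounded samples, as in \cite{ren}. Let the problem have size $\Lambda\ge10J(\theta_0)$, and suppose that almost surely
\begin{equation}\label{eq:bounded}
|x_0|^2\le\Lambda,\qquad \sum_t\gamma^t|r_t|^2\le\Lambda^2,\qquad \sum_t\gamma^t\psi_t\psi_t^\top\preceq\Lambda I .
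\end{equation}
The last two conditions hold automatically for a deterministic reference.

\begin{theorem}[Global convergence]\label{thm:conv}
Assume \eqref{eq:bounded}, let $h$ satisfy \eqref{eq:PL}, and let $\ep\in(0,1]$. There is $L_0$, polynomial in $\Lambda$, such that the choices
\[
\beta=\frac{\ep}{400\,dNL_0^3},\qquad \varrho=\frac{\sqrt{\ep/N}}{10\,dL_0},\qquad T=\Big\lceil\frac{2N}\beta\log\frac{80\Lambda}\ep\Big\rceil
\]
give $J(\theta_T)\le\Jopt+\ep$ with probability at least $3/4$.
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor:complexity}
Let the reference be any deterministic sequence. Let the problem have size $\Lambda\ge10J(\theta_0)$, and suppose $|x_0|^2\le\Lambda$ almost surely.
\begin{enumerate}[(i),nosep]
\item With $h=N$ and $p=N\lceil\log(3N/\ep)\rceil$, Algorithm~\ref{alg} reaches cost $J_\infty+2\ep$ with probability at least $3/4$.
\item With $p=0$ and $h$ uniform on $\{1,\dots,20N\}$, it comes within $\ep$ of the best policy with memory $h$, with probability at least $0.7$.
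\end{enumerate}
In both cases it uses at most $\mathrm{poly}(\Lambda)\,m\,\ep^{-1}\log^2(2/\ep)$ rollouts.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:memory} and~\ref{thm:conv} with the bound on $d$. In (ii), the length $h$ is exceptional with probability at most $1/20$.
\end{proof}

\paragraph{Why memory helps}
The clairvoyant controller $u=K_*x+g$ never uses past references. Memory helps the optimizer because it lets the feedforward term cancel the effect of a wrong $K$ on the response to the reference. This is the role of $v_K$ in the proof of Theorem~\ref{thm:memory}. What remains of the dependence on $K$ is essentially the ordinary LQR cost.

\paragraph{Joint and separate training}
If the reference can be switched off, one can learn $K_*$ first and then fit $v$ by convex optimization. The result is $(K_*,\Pi g)$. It is nearly optimal with long preview, but in general it does not minimize $J$ over \eqref{eq:policy}. Our results concern the tracking cost itself, which is what end-to-end training minimizes.

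\subsection{Proof of Theorem~\ref{thm:conv}}

We follow \cite{malik,ren}. Along a rollout, $x_t=A_K^tx_0+\sum_{j\ge1}A_K^{j-1}B\tilde K\psi_{t-j}$. By Lemma~\ref{lem:bounds} and \eqref{eq:bounded}, there is $L_0=L$ such that the first two derivatives of $\hat J$, and hence of $J$, are bounded by $L_0$ within distance $1/L_0$ of $\cG_\Lambda$. For $\theta_i\in\cG_\Lambda$, Taylor's theorem gives
\[
|z_i|\le dL_0,\qquad \big|z_i-d\ip{\nabla\hat J(\theta_i)}\omega\,\omega\big|\le dL_0\varrho/2=\sqrt{\ep/N}/20 .
\]
Since $\E\,\omega\omega^\top=I/d$, the estimator has conditional bias at most $\sqrt{\ep/N}/20$ and second moment at most $4dL_0^2$. The step has length at most $1/L_0$. Write $G_i=J(\theta_i)-\Jopt$. Smoothness and \eqref{eq:PL} give
\[
\E[G_{i+1}\mid\theta_0,\dots,\theta_i]\le G_i-\frac\beta2\|\nabla J(\theta_i)\|^2+\frac{\beta\ep}{800N}+2\beta^2dL_0^3\le\Big(1-\frac\beta{2N}\Big)G_i+\frac{\beta\ep}{160N}.
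\]
Let $\tau$ be the first exit time from $\cG_\Lambda$. Iterating yields $\E[G_T1_{\tau>T}]\le\ep/40$. Dropping the contraction yields $\E J(\theta_{T\wedge\tau})\le J(\theta_0)+T\beta\ep/(160N)\le\Lambda/5$. By Markov's inequality, the failure probability is at most $1/40+1/5<1/4$. \qed

\section{Two examples}

Theorem~\ref{thm:memory}(ii) needs both preview and memory, and the exceptional lengths in Theorem~\ref{thm:memory}(i) can be arbitrarily large.

\begin{proposition}[Neither preview nor memory suffices alone]\label{prop:examples}
Let $\gamma=1$. In each case below there is a fixed delay line of order $3$ and a fixed level $\Lambda$. The references are scalar and deterministic, with $\|r\|=1$.
\begin{enumerate}[(i),nosep]
\item For $p=0$ and every $h$, some reference gives a local minimum in $\cG_\Lambda$ with $J\ge\Jopt+0.18$.
\item For $h=0$ and every $p\ge2$, some reference gives a local minimum in $\cG_\Lambda$ with $J\ge\Jopt+0.04$, although $\Jopt=J_\infty$.
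\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take the two pulses $r=(\be_2+\be_{h+4})/\sqrt2$, and put $\xi=Zr$ and $\eta=0.9$. Then $g=Zr+\eta Z^2r$ corresponds to a fixed $C$. Signals in $S_h$ are supported on $[2,h+2]\cup[h+4,2h+4]$, so $\xi\perp S_h$. Direct calculation gives $\zeta=\frac12D^hr$ and $b(\alpha)\equiv\frac14$. With $\alpha=-0.95$, the last fraction in \eqref{eq:witness} is at least $(0.05)^4/4$. Hence $s$ can be chosen independently of $h$. Lemma~\ref{lem:trap} gives a gap of at least $0.2025-0.02$.

(ii) Let $r$ consist of $M$ pulses of height $M^{-1/2}$, at the times $j(p+2)-1$ for $1\le j\le M$. Choose $C$ so that $g=r-Zr+Z^2r$. Then $g\in S$, so $\Jopt=J_\infty$. Write $\chi(z)=1+\chi_1z+\chi_2z^2+\chi_3z^3$. We apply Lemma~\ref{lem:periodic} from Appendix~\ref{app:hard} with one block, period $p+2$, $\nu=\be_0$ and $\bar g=\be_{p+1}-\be_p+\be_{p-1}$. As $M\to\infty$, locally uniformly in stabilizing $K$,
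\[
\min_v\|T_Kv-g\|^2\ \longrightarrow\ \bar e(K)=\frac{(1-\chi(-1))^2}{1+\chi_1^2+\chi_2^2+\chi_3^2}.
\]
The limit does not depend on $p$.

Factor $\chi(z)=\prod_{i=1}^3(1+\lambda_iz)$, with $|\lambda_i|<1$ and $\lambda_1$ real. Put $t_i=1-\operatorname{Re}\lambda_i$, so that $|1-\lambda_i|^2\le2t_i$. If $\chi_1\ge5/2$, then $t_1+t_2+t_3\le1/2$, and
\[
|\chi(-1)|\le2t_1\sqrt{t_2t_3}\le t_1(t_2+t_3)\le1/16 .
\]
The denominator of $\bar e$ is at most $11+\chi_1^2\le20$. Thus $\bar e>0.043$ on $\{\chi_1\ge5/2\}$, and $\bar e\ge225/4416>1/20$ on $\{\chi_1=5/2\}$. On the other hand, $\bar e\to1/20$ as all $\lambda_i\to1$.

We can therefore fix a stabilizing $\bar K$ with $\chi_1>5/2$, and then a small $\Sigma=s^2I$, so that $f(\bar K)+\bar e(\bar K)<225/4416$. The set $\{f\le1\}$ is compact. So for large $M$, the minimum of $J$ over $\{\chi_1\ge5/2\}$ is attained where $\chi_1>5/2$, and it is at least $J_\infty+0.04$.

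In both cases the local minimum costs at most $J_0+1$, and $J_0$ is bounded independently of $h$ and $p$.
\end{proof}

\section{Conclusion and future work}

The benign landscape of setpoint tracking extends, for all plants, exactly to Markov feedforward signals. Outside this class there are traps, and with unrestricted references the problem is NP-hard. For a fixed plant, a polynomial amount of preview and memory restores gradient dominance on a sublevel set for every reference. Three questions remain open: (1) whether NP-hardness holds for each fixed non-Markov reference, (2) whether Theorem~\ref{thm:memory} holds on the whole stabilizing set, and (3) what the sharp number of exceptional lengths is. We have not optimized the degree of $N$.

\appendix

\section{Normal form and uniform bounds}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Since $x_0$ is centered and independent of $r$, the cost of $(K,v)$ is the sum of two nonnegative parts: the cost with $r=0$ and $v=0$, and the cost with $x_0=0$. The first part is infinite unless $K$ is stabilizing, because $Q,\Sigma\succ0$.

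For any input of finite cost, put $y=u-K_*x$. Completing squares with the Riccati equation gives
\[
\sum_t\big(|x_{t+1}|_Q^2+|u_t|_R^2\big)=x_0^\top(P-Q)x_0+\sum_t|y_t|_H^2 .
\]
Also $x_t=A_{K_*}^tx_0+(\Psi y)_t$, so $\E\sum_tx_{t+1}^\top QCr_t=\E\sum_ty_t^\top Hg_t$. Hence
\[
J=\tr((P-Q)\Sigma)+\|Cr\|_Q^2-\|g\|_H^2+\E\sum_t|y_t-g_t|_H^2 .
\]
The last term vanishes for $u=K_*x+g$, so the others add up to $J_\infty$. Under $u=Kx+v$ we have $y_t=\Delta A_K^tx_0+(T_Kv)_t$, which gives \eqref{eq:normal}. When $x_0=0$, we have $v=y-\Delta x=(I-\Delta\Psi)y$, which gives the inverse.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Let $P_K=Q+K^\top RK+A_K^\top P_KA_K$. The first part of the cost above equals $\tr((P_K-Q)\Sigma)$. It is at most $\Lambda$ for $K_*$ and for all gains in $\cG_\Lambda$. For any gain with this property, $Q\preceq P\preceq P_K\preceq LI$, which bounds $K$ and $H$.

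Since $A_K^\top P_KA_K\preceq P_K-Q$, the matrix $A_K$ contracts the norm $|\cdot|_{P_K}$ by a factor $1-1/L$. With a larger $L$, the same holds for all gains within distance $1/L$ of $K$. Let $\cK$ be the union of these open balls. Then $\|A_K^j\|\le L\rho^j$ on $\cK$. Differentiating up to three times adds a factor of at most $L(1+j)^3$, which is absorbed by increasing $\rho$. The other bounds in (i) and (ii) follow by summing the defining series.

Finally, $J_\infty\ge0$ gives $\|T_Kv-g\|_H^2\le\Lambda$ on $\cG_\Lambda$, so $\|v\|\le L$. Thus $\cG_\Lambda$ is bounded and stays away from the boundary of the stabilizing set. It is compact because $J$ is continuous on that set.
\end{proof}

\section{Gradient dominance for Markov signals}\label{app:markov}

Assume \eqref{eq:semi}. Let $\psi$ be an orthonormal basis of $S$, written as a vector signal, and define $F$ by $\Pi Z\psi=F\psi$. Then $\E\sum_t\psi_{t+j}\psi_t^\top=F^j$. We have $\|F\|\le1$, and $F^j\to0$ because $Z^j\psi\to0$.

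The components of $r$ lie in $S$, so $g=\sum_jG_jZ^j\psi$ with summable matrices $G_j$. Put $G=\sum_jG_jF^j$. The components of $g-G\psi$ are orthogonal to $D^iS$ for all $i\ge0$. By \eqref{eq:normal}, the policy $(K_*,G\psi)$ is optimal, and for $v=\tilde K\psi$,
\[
J-\Jopt=f(K)+\|T_K\tilde K\psi-G\psi\|_H^2 .
\]
The right side depends on $\psi$ only through the correlations $F^j$. Let $\psi'_0$ be centered and independent of $x_0$, with covariance $I-FF^\top$. The signal $\psi_t'=F^t\psi_0'$ has the same correlations, so we may use it in place of $\psi$. With $z_t=(x_t,\psi_t')$, $\Theta=[K\ \tilde K]$ and $\Theta_*=[K_*\ G]$, we obtain
\[
J-\Jopt=\E\sum_t|(\Theta-\Theta_*)z_t|_H^2,\qquad z_{t+1}=\bar A_\Theta z_t,\qquad \bar A_\Theta=\diag(A,F)+\bar B\Theta,\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix}.
\]

We now use the cost-difference argument of \cite{fazel}. Define
\[
X=(\Theta-\Theta_*)^\top H(\Theta-\Theta_*)+\bar A_\Theta^\top X\bar A_\Theta,\qquad E=H(\Theta-\Theta_*)+\bar B^\top X\bar A_\Theta,\qquad M_\Theta=\E\sum_tz_tz_t^\top .
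\]
Telescoping $z_t^\top Xz_t$ along the trajectory of a stabilizing policy $\Theta+Y$ gives
\[
J(\Theta+Y)-J(\Theta)=\tr\Big(M_{\Theta+Y}\big[2Y^\top E+Y^\top(H+\bar B^\top X\bar B)Y\big]\Big).
\]
Letting $Y\to0$ shows that $\nabla J=2EM_\Theta$. Taking $Y=\Theta_*-\Theta$ and completing the square gives
\begin{equation}\label{eq:augPL}
J-\Jopt\le\tr(M_{\Theta_*}E^\top H^{-1}E)\le\frac{\|M_{\Theta_*}\|\,\|H^{-1}\|}{4\lambda_{\min}(M_\Theta)^2}\,\|\nabla J\|^2 .
\end{equation}

It remains to bound $M_\Theta$ from below. Let $x^{\mathrm f}=\Psi T_K\tilde K\psi'$ be the forced part of the state. Its norm is bounded on each sublevel set. For a vector $(a,b)$, put $q=(a,b)^\top M_\Theta(a,b)$. Then
\[
q\ge a^\top\Sigma a+\|a^\top x^{\mathrm f}+b^\top\psi'\|^2 .
\]
So $|a|^2\le\|\Sigma^{-1}\|q$ and $|b|\le\sqrt q+|a|\,\|x^{\mathrm f}\|$. Therefore
\[
\lambda_{\min}(M_\Theta)^{-1}\le2+\|\Sigma^{-1}\|\,(1+2\|x^{\mathrm f}\|^2),
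\]
which proves (b). \qed

If $\|F\|<1$, then $M_\Theta\succeq\diag(\Sigma,I-FF^\top)\succ0$, and one constant $\mu$ works on the whole stabilizing set. This is the case for the constant target of \cite{ren}, where $F=\sqrt\gamma$.

\section{Universality and hardness}\label{app:hard}

\subsection{Periodic references}

Fix a period $\tau$, and let $U\be_t=\be_{(t+1)\bmod\tau}$ be the cyclic delay on $\R^\tau$. Let $U$ act blockwise on $(\R^\tau)^b$. Define an isometry $\iota:(\R^\tau)^b\to\cH$ as follows: repeat the first block $M$ times, then the second block $M$ times, and so on, continue with zeros, and divide by $\sqrt M$. We identify $\chi$ with its coefficient vector $(\chi_0,\dots,\chi_n)=(1,-K)$.

\begin{lemma}\label{lem:periodic}
Let $\nu_1,\dots,\nu_b\in\R^\tau$ be nonzero, $\bar S=\nu_1^\perp\times\dots\times\nu_b^\perp$, and $\bar g=(\bar g_1,\dots,\bar g_b)\in(\R^\tau)^b$. For a stabilizing gain of a delay line, put
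\[
\bar e(K)=\sum_{i=1}^b\frac{\ip{\chi(U)\bar g_i}{\nu_i}^2}{|\chi(U)\nu_i|^2}.
\]
If $S=\iota\bar S$, then
\[
\Big|\dist(g,T_KS)-\sqrt{\bar e(K)}\Big|\le\|g-\iota\bar g\|+\frac{2|\chi|_1|\bar g|}{\sqrt M}\sum_jj\,|T_{K,j}| .
\]
Moreover $\|Z\iota-\iota U^{-1}\|\le2/\sqrt M$.
\end{lemma}

\begin{proof}
The hyperplane $\chi(U)^{-1}\nu_i^\perp$ has normal vector $\chi(U)^\top\nu_i$. Its length is $|\chi(U)\nu_i|$, since $\chi(U)$ is a normal matrix. Thus $\bar e(K)=\dist(\bar g,\chi(U)^{-1}\bar S)^2$.

The signals $D\iota a$ and $\iota Ua$ differ only at the start of each periodic stretch and just after the last one. There the difference is $M^{-1/2}$ times the difference of the last entries of consecutive blocks, where a missing block counts as zero. Hence $\|D\iota-\iota U\|\le2/\sqrt M$. The last claim follows from $Z\iota-\iota U^{-1}=Z(\iota U-D\iota)U^{-1}$. By telescoping, $\|D^j\iota-\iota U^j\|\le2j/\sqrt M$, so
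\[
\|T_K\iota-\iota\chi(U)^{-1}\|\le2M^{-1/2}\sum_jj\,|T_{K,j}| .
\]
The minimizers over $a\in\bar S$ of $\|T_K\iota a-\iota\bar g\|$ and of $|\chi(U)^{-1}a-\bar g|$ both have norm at most $|\chi|_1|\bar g|$. Inserting each into the other problem, and then replacing $\iota\bar g$ by $g$, proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\emph{Functions that can be realized.} Take $\tau=2n+1$, and consider vectors $\nu$ supported on $\{0,\dots,n\}$ with $\nu_0=1$. Then $\chi(U)\nu$ is the coefficient vector of the product of the polynomials $\chi$ and $\nu$. So $\cD_\nu(\chi)=|\chi(U)\nu|^2$ is a positive definite quadratic form on $\R^{n+1}$, and
\begin{equation}\label{eq:denominator}
\cD_\nu(\chi)=|\chi|^2\Big(|\nu|^2+2\sum_{j=1}^na_j\sum_i\nu_i\nu_{i+j}\Big),\qquad a_j:=\frac{\sum_i\chi_i\chi_{i+j}}{|\chi|^2}\in[-1,1].
\end{equation}
Its matrix is the Gram matrix of $\nu,U^{-1}\nu,\dots,U^{-n}\nu$. These vectors are thus independent, and every linear form in $\chi$ equals $\ip{\chi(U)\bar g}\nu$ for some $\bar g\in\R^\tau$.

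For any quadratic form $q$ and large $c$, the form $q+c\cD_\nu$ is a sum of $n+1$ squares. Using one block for each square, we see that every finite sum
\begin{equation}\label{eq:realizable}
\Phi(K)=\sum_\nu\frac{q_\nu(\chi)}{\cD_\nu(\chi)}
\end{equation}
equals some $\bar e(K)$ minus a known constant.

Let the components of $r$ be a basis of $\iota\bar S$, so that $S=\iota\bar S$. In each block, put $s_1=\ip{\bar g}\nu(\be_1-\nu_1\be_0)$ and $s_0=\bar g-U^{-1}s_1$. Both are orthogonal to $\nu$, so the assembled vectors $s_0,s_1$ lie in $\bar S$. Since $n\ge2$, we can choose $C$ with $g=\iota s_0+Z\iota s_1$, and then $\|g-\iota\bar g\|\le2|s_1|/\sqrt M$. By Lemmas~\ref{lem:normal} and~\ref{lem:periodic},
\begin{equation}\label{eq:realized}
\min_vJ(K,v)=J_\infty+f(K)+\Phi(K)+\text{constant}+O(M^{-1/2}),
\end{equation}
uniformly on compact sets of stabilizing gains.

\medskip
\emph{Proof of (i).} Let $|\vartheta|_1<1/2$. By the Fej\'er--Riesz theorem, the positive trigonometric polynomial $1+2\sum_j\vartheta_j\cos j\omega$ is a constant multiple of $|\nu(e^{i\omega})|^2$ for some $\nu$ as above. By \eqref{eq:denominator}, the function $(1+2\vartheta^\top a)^{-1}$ has the form \eqref{eq:realizable}. Functions of this form make up a vector space. Taking difference quotients in $\vartheta$ at $0$ shows that its uniform closure contains all polynomials in $a$.

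The vector $a$ determines $|\chi(e^{i\omega})|^2$ up to a factor. It therefore determines a stabilizing $K$, by uniqueness of the spectral factor that has $\chi_0=1$ and no zeros in the disc. By the Stone--Weierstrass theorem, we can choose $\Phi$ within $\ep/2$ of $\varphi-f$. Now take $M$ large in \eqref{eq:realized}.

\medskip
\emph{Proof of (ii).} Given a graph on $n$ vertices with edge set $\mathcal E$, computing the integer
\[
\mathrm{OPT}=\min_{\sigma\in\{\pm1\}^n}\sum_{\{i,j\}\in\mathcal E}\sigma_i\sigma_j\le0
\]
is the maximum cut problem, which is NP-hard \cite{garey}. We may assume that $n$ is large. Let $\delta=n^{-8}$, and define
\[
W(t)=\frac{(t^2-\delta^2)^2}{(1-\frac{16}{25}t^2)(1-\frac9{25}t^2)},\qquad
\Phi(K)=\frac{n^8}{\delta^4}\sum_{j=1}^nW(a_j)+\frac1{\delta^2}\sum_{\{i,j\}\in\mathcal E}\frac{K_iK_j}{1+|K|^2}.
\]
By partial fractions, $W(t)$ is a constant plus a combination of $(1\pm\frac45t)^{-1}$ and $(1\pm\frac35t)^{-1}$, with bounded coefficients. By \eqref{eq:denominator}, these fractions arise from $\nu=\be_0\pm\frac12\be_j$ and $\nu=\be_0\pm\frac13\be_j$. The edge term arises from $\nu=\be_0$. Thus $\Phi$ has the form \eqref{eq:realizable}. We will use two elementary estimates:
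\begin{equation}\label{eq:elementary}
(t^2-\delta^2)^2\le W(t)\le5(t^2-\delta^2)^2\ \text{ if }|t|\le1,\qquad |a_j+K_j|\le2|K|^2\ \text{ if }|K|\le1 .
\end{equation}

We claim that $\min_K(f+\Phi)=\mathrm{OPT}+o(1)$. For the upper bound, take $K=\delta\sigma$ with $\sigma$ optimal. Since $|K|_1\le1/2$, this gain is stabilizing and $\|T_K\|\le2$. The input caused by $x_0$ is $T_K$ applied to the sequence $(KA^tx_0)_{t<n}$, so $f(K)\le4n|K|^2=o(1)$. By \eqref{eq:elementary}, the first term of $\Phi$ is $O(n^{11}\delta^2)=o(1)$. The edge term is $\mathrm{OPT}+o(1)$.

For the lower bound, let $K$ be stabilizing with $\Phi(K)\le1$. The edge term is at least $-n\min(1,|K|^2)/(2\delta^2)$. Hence $(a_j^2-\delta^2)^2\le n^{-7}\delta^2$ for all $j$, which implies $|a|_1\le1/4$. Now
\[
|\chi(e^{i\omega})|^2=(1+|K|^2)(1+t(\omega)),\qquad t(\omega)=2\sum_ja_j\cos j\omega,\qquad |t|\le\tfrac12 .
\]
By Jensen's formula, the logarithm of the left side has mean zero. Using $\log(1+t)\ge t-t^2$, we get $\log(1+|K|^2)\le2|a|^2$, and so $|K|^2\le4|a|^2$.

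Put $\bar a=\max_j|a_j|/\delta$. The edge term is now at least $-2n^2\bar a^2$, so
\[
n^8(a_j^2/\delta^2-1)^2\le1+2n^2\bar a^2\qquad\text{for all }j .
\]
This forces $\bar a\le2$, and then $|a_j^2/\delta^2-1|\le3n^{-3}$. By \eqref{eq:elementary}, each $K_j/\delta$ is within $O(n^{-3})$ of $\pm1$. The edge term is therefore at least $\mathrm{OPT}-O(1/n)$. Since $f$ and $W$ are nonnegative, the claim follows.

It remains to check the size of the reduction. The vectors $\nu$ used here satisfy $\cD_\nu(\chi)\ge|\chi|^2/4$. So the number of blocks and the norms of $\bar g,s_0,s_1$ are polynomial in $n$. Comparison with $K=0$ shows that the minimizers of $J$ and of $f+\bar e$ satisfy $f(K)\le\max(\|g\|^2,|\bar g|^2)\le\mathrm{poly}(n)$. On this set, Lemma~\ref{lem:bounds} with $r=0$ bounds $|\chi|_1\sum_jj|T_{K,j}|$ by a polynomial in $n$. A polynomial $M$, which we take to be a perfect square, thus makes the error in \eqref{eq:realized} $o(1)$.

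Using the basis $\{\be_i-\nu_i\be_0\}_{i\ge1}$ in each block makes $r$ rational. The matrix $C$ is computed by linear algebra. Rounding it to polynomially many bits changes $\dist(g,T_KS)^2$ by $o(1)$, uniformly in $K$. Finally, $J_\infty$ is computable from the formula in Appendix~\ref{app:basic}. Hence $\Jopt$ equals a known number plus $\mathrm{OPT}+o(1)$, and an approximation within $1/4$ determines $\mathrm{OPT}$. \qed

\end{document}
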